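# Sharp Path-Wise Inference for Studentized Stochastic Gradients via a Self-Normalized Entropic CLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Su (2019) showed that $T$ steps of moment-adjusted stochastic gradient descent, with mini-batches of size $n$, are within total variation distance $O(\sqrt{T/n})$ of a discretized diffusion. Their theorem requires the population covariance of the gradient, and they left open the case where it is estimated from the mini-batch. This paper settles that case. We prove an entropic central limit theorem for multivariate self-normalized sums and non-central Studentized means, under four moments and without symmetry. It yields a non-asymptotic diffusion approximation for the whole path of the data-driven algorithm, with a noise covariance that must in general be corrected. The original theorem follows under weaker assumptions. We also find the exact limit of the total variation distance when $T$ is proportional to $n$, which shows that the order $\sqrt{T/n}$ is optimal for both algorithms.

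## 1. Introduction

A population parameter is often defined as a stationary point of a landscape $L(\theta)=\mathbb E\,\ell(\theta,\mathbf z)$, $\theta\in\mathbb R^p$, and computed by a stochastic iteration. Confidence statements about the output then require the sampling distribution of the iterates. Write

$$b(\theta)=\mathbb E\nabla\ell(\theta,\mathbf z)=\nabla L(\theta),\qquad V(\theta)=\{\operatorname{Cov}\nabla\ell(\theta,\mathbf z)\}^{1/2}\succ0,\qquad h=V^{-1}b .$$

Let $\hat b(\theta)$ and $\hat\Sigma(\theta)$ be the sample mean and sample covariance (with divisor $n$) of the gradients in a fresh mini-batch of size $n$. Liang and Su (2019) introduced the moment-adjusted method MasGrad. Since it uses the population matrix $V$, we call it

$$\text{oracle MasGrad:}\qquad \theta_{t+1}=\theta_t-\eta\,\hat h(\theta_t),\qquad \hat h=V^{-1}\hat b. \tag{1}$$

Their main result, Theorem 3.1 of their paper, compares (1) with the chain

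$$\xi^\circ_{t+1}=\xi^\circ_t-\eta\,h(\xi^\circ_t)-\frac{\eta}{\sqrt n}\,g_t,\qquad g_t\ \text{i.i.d. } \mathcal N(0,I_p). \tag{2}$$

It bounds the total variation distance between the two paths by a quantity of order $\sqrt{T/n}$. The standardized gradient is assumed to have bounded relative entropy and $4+\delta$ moments, with $\delta>0$.

In practice $V$ is unknown, and one runs

$$\text{Studentized MasGrad:}\qquad \theta_{t+1}=\theta_t-\eta\,\hat h(\theta_t),\qquad \hat h=\Big(\hat\Sigma+\frac{\lambda}{n}I\Big)^{-1/2}\hat b. \tag{3}$$

Here $\lambda\ge0$ is fixed, the root is the symmetric one, and $\hat h=0$ if the matrix is singular. In their closing discussion, Liang and Su leave the non-asymptotic theory of such a method open. They identify the missing tool as an entropic central limit theorem (CLT) for multivariate self-normalized processes. Our goal is to supply this tool and the resulting theory, in fixed dimension $p$.

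### 1.1 Motivation

Two obstacles separate (3) from (1).

First, the error in $\hat\Sigma$ is as large as the gradient noise. Let $X=V^{-1}(\nabla\ell(\theta,\mathbf z)-b)$. In an orthonormal eigenbasis of $V$, with eigenvalues $v_i$, define a linear map on symmetric matrices by

$$\mathcal A(\Delta)_{ij}=\frac{v_j}{v_i+v_j}\,\Delta_{ij}.$$

Equivalently, $\mathcal A(\Delta)$ is the unique $K$ with $K+K^T=\Delta$ and $VK$ symmetric. For (3), the delta method gives $\sqrt n(\hat h-h)$ the limiting covariance

$$\Gamma(\theta)=\operatorname{Cov}\psi,\qquad \psi=X-\mathcal A(XX^T-I)\,h .$$

The appropriate comparison process is therefore

$$\xi_{t+1}=\xi_t-\eta\,h(\xi_t)-\frac{\eta}{\sqrt n}\,\Gamma(\xi_t)^{1/2}g_t . \tag{4}$$

For the oracle method we set $\Gamma=I$, so that (4) is (2).

Second, the choice of distance matters. One-step total variation errors of size $n^{-1/2}$ add up to $T/\sqrt n$, which is informative only for $T\ll\sqrt n$. To reach $T\ll n$ we need a one-step bound of order $1/n$ in relative entropy or squared Hellinger distance, for a nonlinear statistic.

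**Notations.** We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $g\sim\mathcal N(0,I_p)$. Inside a distance, a random vector stands for its law. We write $D_{\rm TV}\in[0,1]$ for total variation, $D_{\rm KL}$ for relative entropy, $\mathcal W_2$ for the quadratic Wasserstein distance and $\operatorname{Ent}$ for differential entropy. Further,

$$D_{\rm H}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2,\qquad D_{\rm FI}(\mu\|\mu')=\int\Big|\nabla\log\frac{d\mu}{d\mu'}\Big|^2d\mu .$$

Recall that $D_{\rm H}^2\le 2D_{\rm TV}$ and $D_{\rm H}^2\le D_{\rm KL}$. A path is denoted by $\theta_{[T]}=(\theta_0,\dots,\theta_T)$, $T\geq1$. All chains start at the same deterministic point $\theta_0$.

### 1.2 Contributions and Organization

**Entropic CLT.** Under bounded relative entropy and four moments, a multivariate self-normalized sum is within $C/n$ of the Gaussian in relative entropy. For the non-central statistic in (3), the bound has one more explicit term (Theorem 3.1).

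**Inference.** Theorem 3.2 bounds the distance between the paths of MasGrad and (4), for either method and any step-size. For (1), it gives $C\sqrt{T/n}$ with four moments and no entropy assumption. For (3), on smooth and possibly non-convex landscapes, Theorem 4.1 gives

$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})\le C\big(\sqrt{T/n}+n^{-\delta/8}\big)\qquad\text{under } 4+\delta \text{ moments},\ 0<\delta\le 4 .$$

So the full range $T=o(n)$ survives the estimation of $V$, under the moment condition of Liang and Su.

**Sharpness.** For strongly convex $L$ and $T/n\to\tau$, the distance converges to $2\Phi(\sigma\sqrt\tau/2)-1$. Here $\Phi$ is the normal distribution function and $\sigma$ is an explicit measure of skewness at the minimizer (Theorem 4.2).

Section 5 describes the construction behind these results. Proofs are in the Appendix.

## 2. Relations to the Literature

For linear sums, the entropic CLT is due to Barron (1986). Johnson and Barron (2004) obtained the rate $1/n$ under a Poincaré inequality. Bobkov, Chistyakov and Götze (2013, 2014) obtained it under moment conditions, including a uniform fourth-moment bound in dimension one.

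The closest work on self-normalized sums is that of Beckedorf and Rohde (2022). They expand the relative entropy for scalar, symmetric variables with a bounded density. Their remainder is $O(1/n)$ under eight moments, and with more moments they obtain finer expansions than ours. Cai and Fang (2026) prove optimal Wasserstein rates for self-normalized sums under three moments. Wasserstein distances, however, do not control total variation. Dung (2022) gives Fisher information bounds for nonlinear statistics such as smooth functions of a scalar mean. The statistic in (3) is multivariate, skewed and non-central. For non-central statistics in weaker distances, see Bhattacharya and Ghosh (1978), Bentkus et al. (2007) and Pinelis and Molzon (2016). The scalar form of $\Gamma$ is classical there.

Recent Gaussian approximations for stochastic gradient descent, such as Sheshukova et al. (2025) and Keslin and Wu (2026), work with small or decreasing step-sizes. Konakov, Mammen and Woerner (2014) compare a subsampled Markov chain with a diffusion in $L^1$. They observe that skewness obstructs the comparison when the number of observations is proportional to the block length. Theorem 4.2 quantifies the same effect for MasGrad.

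We borrow several devices. Extracting a smooth component from a law is the splitting of Nummelin (1978), used for the CLT in total variation by Bally and Caramellino (2016). Our coupling rests on Bonis (2020). The passage from one step to a path uses Hellinger processes and Le Cam's quadratic-mean expansion; see Jacod and Shiryaev (2003). Lemma A.1 is related to the perturbation bounds of Li (1997) for the polar factor.

## 3. Statistical Inference via the Corrected Diffusion

The following assumptions are understood uniformly in $\theta$.

- **(B.1)** Overlap with the Gaussian: $D_{\rm TV}(X,g)\le1-\rho$ for some $\rho>0$.
- **(B.2)** Moments: $\mathbb E|X|^{4+\delta}\le D_2$ for some $\delta\in[0,4]$. The value $\delta=0$ is allowed.
- **(B.3)** Scale: $v_-I\preceq V\preceq v_+I$ with $v_->0$. In this section it is assumed only when $\lambda>0$.

For conclusions in relative entropy we use the condition of Liang and Su:

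- **(B.1′)** $D_{\rm KL}(X\|g)\le D_1$.

By the Bretagnolle–Huber inequality, (B.1′) implies (B.1) with $\rho=e^{-D_1}/2$. Condition (B.1) is strictly weaker; for instance, it allows the gradient to vanish with positive probability. Throughout, $c,C,n_0$ are positive constants that depend only on $p$, $\lambda$ and the constants in the assumptions in force.

For the Studentized method, define

$$\Lambda_n(\theta)=\mathbb E\Big[|h|^2|X|^4\wedge\frac{|h|^4|X|^8}{n}\Big]\ \le\ D_2\,|h|^{2+\delta/2}\,n^{-\delta/4}. \tag{5}$$

For the oracle method, set $\Lambda_n=0$. In both cases let $\varepsilon_n(\theta)=1/n+\Lambda_n(\theta)$.

**Theorem 3.1 (Entropic CLT for Studentized means).** *Assume (B.1)–(B.3). Fix $\theta$ and let $W_n=\sqrt n(\hat h-h)$.*

1. *For both methods and all $n$,* $\;D_{\rm H}^2(W_n,\mathcal N(0,\Gamma))\le C\varepsilon_n$.
2. *Assume also (B.1′) and $n\ge n_0$. For the oracle method, and for the Studentized method with $\lambda>0$,*
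$$D_{\rm KL}(W_n\,\|\,\mathcal N(0,\Gamma))\le C\varepsilon_n .$$
3. *Let $x_i=VX_i$, with $X_i$ i.i.d. copies of $X$, and let $M_n=(\sum_{i\le n}x_ix_i^T)^{-1/2}\sum_{i\le n}x_i$. Under (B.1′) and (B.2) alone, for $n\ge n_0$,*
$$D_{\rm KL}(M_n\,\|\,g)\le C/n .$$

**Remark 3.1.** In part 1 with $\lambda=0$, and in part 3, the constants do not depend on $V$ or its condition number.

Part 2 fails for $\lambda=0$. Take a scalar gradient with density proportional to $|x-1|^{-1}\big|\log|x-1|\big|^{-3}$ on $|x-1|<1/2$, which has finite entropy. With probability at least $c_n|\log\epsilon|^{-2n}$, all $n$ observations lie within $\epsilon$ of $1$, and then $\hat h\ge1/(2\epsilon)$. Hence $\mathbb E\hat h^2=\infty$ and the relative entropy is infinite. Cai and Fang (2026) note the same lack of moments in the central case.

**Theorem 3.2 (Non-asymptotic bound for the path).** *Assume (B.1)–(B.3). For both methods and all $\eta>0$, $n$ and $T$,*

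$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})\le C\,\mathbb E\Big(\frac Tn+\sum_{t<T}\Lambda_n(\xi_t)\Big)^{1/2}.$$

*Under the conditions of Theorem 3.1(2), also*

$$D_{\rm KL}(\theta_{[T]}\,\|\,\xi_{[T]})\le C\Big(\frac Tn+\sum_{t<T}\mathbb E\Lambda_n(\theta_t)\Big).$$

**Remark 3.2.** For the oracle method the bound is $C\sqrt{T/n}$, which contains the theorem of Liang and Su. The Studentized method has a bound of the same order if $h$ is bounded and $\delta=4$, with no condition on the landscape.

The correction $\Gamma$ cannot be omitted. By dominated convergence $\Lambda_n(\theta_0)\to0$, so

$$D_{\rm TV}(\theta_1,\xi_1^\circ)\to D_{\rm TV}(\mathcal N(0,\Gamma(\theta_0)),g).$$

Even for a scalar Gaussian gradient $\Gamma=1+h^2/2$, and this limit is positive unless $h(\theta_0)=0$.

**Remark 3.3.** The moment exponents four and eight cannot be lowered. Let $p=1$ and $\ell(\theta,\mathbf z)=\theta(1+\mathbf z)$. Take $\mathbf z$ symmetric, with unit variance, a bounded density and $\mathbb P(|\mathbf z|>x)\sim cx^{-s}$. Then $h\equiv1$ and the steps are i.i.d. Consider the event that exactly one observation in a batch has modulus in $[x,2x]$, while the normalized sums of the others that enter $W_n$ stay bounded.

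- For (1) with $2<s<4$, take $x=\sqrt n\log n$.
- For (3) with $4<s<8$, take $x^2=\sqrt n\log n$.

In either case the event forces $|W_n|\ge c\log n$. Its probability is at least $cnx^{-s}$, which is much larger than $1/n$. With probability tending to one, the Gaussian chain has no such innovation in its first $n$ steps. Hence $D_{\rm TV}(\theta_{[T]},\xi_{[T]})\to1$ along some $T=o(n)$.

## 4. Smooth Landscapes and the Exact Horizon

### 4.1 Inference under $4+\delta$ moments

The term $\Lambda_n$ vanishes at stationary points, and a descent method spends most of its time where the gradient is small. To exploit this we assume (B.3), for every $\lambda\geq 0$, together with the smoothness condition used by Liang and Su.

- **(B.4)** $L$ is twice continuously differentiable and bounded below, $\nabla^2L(\theta')\preceq\gamma V(\theta)$ for all $\theta,\theta'$, and $0<\eta\le1/\gamma$.

Convexity is not required. Put $L_0=(L(\theta_0)-\inf L)/\eta$.

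**Theorem 4.1 (Studentized MasGrad: smooth landscapes).** *Assume (B.1)–(B.4). For the Studentized method and all $n,T$,*

$$\begin{aligned}
&(1)\quad D_{\rm TV}(\theta_{[T]},\xi_{[T]})\le C\sqrt{T/n}+C(1+L_0)\,n^{-\delta/8},\\
&(2)\quad D_{\rm TV}(\theta_{[T]},\xi^\circ_{[T]})\le C\sqrt{T/n+L_0}.
\end{aligned}$$

**Remark 4.1.** For any $\delta>0$, the first bound tends to zero whenever $T=o(n)$. The second needs only four moments. It shows that from a warm start, $L_0=O(T/n)$, the original diffusion (2) and the original rate both remain valid for the data-driven method.

### 4.2 The limit of the distance

In the eigenbasis of $V(\theta)$, with subscripts denoting coordinates, let

$$\kappa_{ijl}=\mathbb E[X_iX_jX_l],\qquad \nu_j=\sum_i\frac{v_i}{v_i+v_j}\,\kappa_{iij}.$$

Define

$$\sigma^2(\theta)=\tfrac16|\kappa|^2\quad\text{(oracle)},\qquad\qquad \sigma^2(\theta)=\tfrac23|\kappa|^2+|\nu|^2\quad\text{(Studentized)}.$$

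**Theorem 4.2 (Exact profile).** *Assume (B.1)–(B.4) with $\delta>0$. Fix $\eta$ and $\theta_0$, and let $n\to\infty$ with $T/n$ bounded. If $n^{-1}\sum_{t<T}\sigma^2(\xi_t)$ converges in probability to a constant $\bar\sigma^2$, then for either method*

$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})\longrightarrow2\Phi(\bar\sigma/2)-1 .$$

*In particular, suppose that $L$ is strongly convex with minimizer $\theta_*$, that $\sigma^2$ is continuous at $\theta_*$, and that $T/n\to\tau<\infty$. Then the conclusion holds with $\bar\sigma^2=\tau\sigma^2(\theta_*)$.*

**Remark 4.2.** Consider the strongly convex case with $\kappa(\theta_*)\ne0$. The distance is nondecreasing in $T$. It therefore tends to $0$ if and only if $T/n\to0$, and to $1$ if and only if $T/n\to\infty$. Estimating $V$ shortens the horizon at a given accuracy by a constant factor. This factor is at least $4$, and equals $11/2$ when $p=1$.

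## 5. Regularity of the Studentized Direction

In this section $\theta$ is fixed, $n\ge n_0$, and $X_1,\dots,X_n$ are i.i.d. copies of $X$. The assumptions are those of Section 3.

### 5.1 A triangular change of variables

Let $\mathbb H$ be the Euclidean space of pairs $y=(s,q)$, with $s\in\mathbb R^p$ and $q$ a symmetric $p\times p$ matrix. Let $d=\dim\mathbb H$, and put

$$Y_i=(X_i,\,X_iX_i^T-I),\qquad Z=(S,Q)=n^{-1/2}\sum_{i\le n}Y_i .$$

With $\chi=1$ and $B=\lambda V^{-2}/n$, define

$$\Delta(y)=\frac q{\sqrt n}-\chi\frac{ss^T}n+B,\qquad F(\Delta)=\{V(I+\Delta)V\}^{-1/2}V .$$

Then $|B|\le C/n$, and $\hat h=F(\Delta(Z))(h+S/\sqrt n)$ whenever $I+\Delta(Z)\succ0$. On the open set $\{I+\Delta(y)\succ0\}$, define

$$\Psi(y)=\Big(Fs+\sqrt n\,\{F-I+\mathcal A(\Delta)\}h,\ \sqrt n\,\Delta\Big),\qquad \Xi(y)=\Psi(y)-y .$$

With the linear map $\mathcal P(s,q)=s-\mathcal A(q)h$, we have

$$W_n=\mathcal P\Psi(Z),\qquad \psi=\mathcal PY,\qquad \Gamma=\mathcal P\operatorname{Cov}(Y)\mathcal P^T .$$

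The map $\Psi$ is the shear $(s,q)\mapsto(s,\sqrt n\Delta)$, followed by a map that fixes the second coordinate and is affine in the first. It is therefore a diffeomorphism onto its image, and

$$\det D\Psi=\det F=\det(I+\Delta)^{-1/2}. \tag{6}$$

The other two statistics fit the same scheme, with $\Gamma=I$ and $\varepsilon_n=1/n$. For $M_n$, take $\chi=0$, $B=0$ and $h=0$. For the oracle statistic $S$, take $h=0$ and let $\Psi$ be the identity.

### 5.2 Splitting off a smooth component

Let $\zeta\in\mathbb H$ have i.i.d. coordinates with density proportional to $(1-400\,d\,x^2)_+^2$, so that $|\zeta|\le1/20$. Lemma A.2 provides an integer $k$ and $\alpha\in(0,1/2]$ such that the law of $Y_1+\dots+Y_k$ dominates $\alpha$ times a translate of the law of $\zeta$. Together with (B.2), this gives $cI\preceq\operatorname{Cov}Y\preceq CI$.

Divide the batch into $n'=\lfloor n/2k\rfloor$ blocks of length $2k$ and fewer than $2k$ leftover terms. Apply the domination to the first half of each block. The block sums can then be realized as $\iota_j\zeta_j+R_j$, where:

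- the $\zeta_j$ are i.i.d. copies of $\zeta$;
- the pairs $(\iota_j,R_j)$ are i.i.d. and independent of the $\zeta_j$, with $\iota_j\sim\text{Bernoulli}(\alpha)$;
- $R_j$ is centered and contains the second half of the block as an independent summand, so $cI\preceq\operatorname{Cov}R_j\preceq CI$.

Let $\mathcal G$ be the $\sigma$-field generated by these pairs and the leftover terms. Put

$$N=\sum_j\iota_j,\qquad U=n^{-1/2}\sum_j\iota_j\zeta_j,\qquad R=Z-U=\mathbb E[Z\mid\mathcal G].$$

Then $\operatorname{Cov}U=uI$ with $c\le u\le C$, and $\operatorname{Cov}Y=uI+\operatorname{Cov}R$. Define the $\mathcal G$-measurable events

$$\Omega=\{N\ge\alpha n'/2\},\qquad\Omega_0=\Omega\cap\{|R|\le\sqrt n/20\}.$$

Hoeffding's inequality and the bound $\mathbb E|R|^{2+\delta/2}\le\mathbb E|Z|^{2+\delta/2}\le C$ give

$$\mathbb P(\Omega^c)\le Ce^{-cn},\qquad\mathbb P(\Omega_0^c)\le Cn^{-1-\delta/4}. \tag{7}$$

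On $\Omega_0$ we have $|Z|\le\sqrt n/10$ and $|\Delta(Z)|\le1/8$, whatever the value of $U$.

**Proposition 5.1 (Fisher information).** *The conditional law $\mu_0$ of $\Gamma^{-1/2}W_n$ given $\Omega_0$ satisfies $D_{\rm FI}(\mu_0\|g)\le C\varepsilon_n$.*

A Fisher information bound gives compactness, which turns a weak expansion into a strong one. Let

$$H_\kappa(x)=\sum_{i,j,l}\kappa_{ijl}x_ix_jx_l-3\sum_{i,j}\kappa_{iij}x_j .$$

Set $\phi_\theta=H_\kappa/6$ for the oracle method, and $\phi_\theta(x)=-H_\kappa(x)/3-\nu\cdot x$ for the Studentized method. By orthogonality of Hermite polynomials, $\mathbb E\phi_\theta(g)=0$ and $\mathbb E\phi_\theta(g)^2=\sigma^2(\theta)$.

**Proposition 5.2 (Expansion in quadratic mean).** *Let $\delta>0$. In the Lebesgue decomposition of the law of $\Gamma^{-1/2}W_n$ with respect to that of $g$, let $r_\theta$ be the density and $m_\theta$ the singular mass. Uniformly over $\theta$ with $|h(\theta)|^2\le(\log n)/n$,*

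$$\mathbb E\Big(\sqrt{r_\theta(g)}-1-\frac{\phi_\theta(g)}{2\sqrt n}\Big)^2+m_\theta=o(1/n).$$

## 6. Further Discussions

Three questions remain. First, as in Liang and Su (2019), the dimension is fixed, and we have not tracked how the constants depend on it. Second, we do not know whether the term $n^{-\delta/8}$ in Theorem 4.1 is optimal for short horizons. Third, Theorem 4.2 concerns the whole path. It does not exclude a longer range of validity for the law of a single iterate.

## Appendix A. Technical Proofs

Besides textbook facts, we use four published results.

- **(E1)** (Bonis, 2020, Theorem 1.) For i.i.d. centered $x_j\in\mathbb R^p$ with identity covariance, $\mathcal W_2^2(N^{-1/2}\sum_{j\le N}x_j,\,g)\le C_p\,\mathbb E|x_1|^4/N$.
- **(E2)** (Johnson and Barron, 2004.) Suppose a real random variable has a continuously differentiable density, finite Fisher information and a finite Poincaré constant. Then the standardized sum of $N$ copies has $D_{\rm FI}(\cdot\,\|\,\mathcal N(0,1))\le C/N$. This applies to the coordinates of $\zeta$, which are log-concave.
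- **(E3)** (Talagrand, 1996; Gross, 1975.) If $\mu'$ is a nondegenerate Gaussian law with covariance $\preceq aI$, then $\mathcal W_2^2(\mu,\mu')\le2aD_{\rm KL}(\mu\|\mu')$ and $D_{\rm KL}(\mu\|\mu')\le\frac a2D_{\rm FI}(\mu\|\mu')$.
- **(E4)** (Lenglart, 1977.) A square-integrable martingale $M$ started at zero satisfies $\mathbb E\sup_t|M_t|\le3\,\mathbb E\langle M\rangle_\infty^{1/2}$. In a triangular array, $M\to0$ in probability if $\langle M\rangle$ does. Likewise, a sum of nonnegative adapted terms tends to zero in probability if its compensator does.

The theorems rely on the propositions and lemmas, and the propositions rely only on the lemmas. We abbreviate

$$\Pi=(\mathcal P\mathcal P^T)^{-1/2}\mathcal P,\qquad\tilde W=\Pi\Psi(Z),\qquad\tilde\Gamma=\Pi\operatorname{Cov}(Y)\Pi^T .$$

Then $\Pi\Pi^T=I_p$, and $|\Pi y|\le|\mathcal Py|$ because $\mathcal P\mathcal P^T\succeq I$. Both $\tilde\Gamma$ and $\tilde\Gamma-uI=\operatorname{Cov}(\Pi R)$ lie between $cI$ and $CI$. The vectors $\tilde\Gamma^{-1/2}\tilde W$ and $\Gamma^{-1/2}W_n$ differ by a fixed orthogonal map.

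### A.1 Proof of Theorems

**Proof of Theorem 3.1.** Part 1 is trivial for $n<n_0$. For $n\ge n_0$, Proposition 5.1, (E3) and (7) give

$$D_{\rm H}^2(\Gamma^{-1/2}W_n,g)\le4\mathbb P(\Omega_0^c)+2D_{\rm KL}(\mu_0\|g)\le C\varepsilon_n .$$

In parts 2 and 3, $\Psi(Z)$ is defined almost surely, and we must bound $D_{\rm KL}(\tilde W\|\mathcal N(0,\tilde\Gamma))$. By convexity we may treat $\Omega$ and $\Omega^c$ separately. From (6) and $\log\det(I+\Delta)\le\operatorname{tr}\Delta$,

$$-\log\det D\Psi(Z)\le C(1+|Z|/\sqrt n). \tag{8}$$

*The event $\Omega$.* Work under $\mathbb P(\cdot\mid\Omega)$, and take $G$ from Lemma A.4. Let $\mathcal K$ be the relative entropy of the conditional law of $\tilde W$ given $(\mathcal G,G)$, with respect to $\mathcal N(G,uI)$. The mixture of $\mathcal N(G,uI)$ over $G$ is $\mathcal N(0,\tilde\Gamma)$. By joint convexity, it suffices to show $\mathbb E\mathcal K\le C\varepsilon_n$.

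Lemma A.5 gives $\mathbb E[\mathcal K1_{\Omega_0}]\le C\varepsilon_n$. On $\Omega\setminus\Omega_0$, note that $\Pi$ maps $\mathcal N(R+\Pi^T(G-\Pi R),uI_d)$ to $\mathcal N(G,uI_p)$. Data processing and a change of variables give

$$\mathcal K\le-\operatorname{Ent}(U\mid\mathcal G)+\frac d2\log(2\pi u)+\mathbb E\Big[-\log\det D\Psi(Z)+\frac{|U+\Xi(Z)-\Pi^T(G-\Pi R)|^2}{2u}\ \Big|\ \mathcal G,G\Big].$$

Here $\operatorname{Ent}(U\mid\mathcal G)$ is the entropy of the conditional law. It is at least $-C$ by the entropy power inequality, since $N\ge cn$. On this event $1+|Z|/\sqrt n\le C|R|^2/n$, so (8) yields

$$\mathcal K\le C\big(|R|^2/n+\mathbb E[|\Xi(Z)|^2\mid\mathcal G]+|G-\Pi R|^2\big).$$

By Lemmas A.3 and A.4, the right side has mean at most $C\varepsilon_n$.

*The event $\Omega^c$.* Condition on the whole sequence $\iota=(\iota_j)$. The block sums remain independent, and the law of each is at most $\alpha^{-1}$ times its unconditional law. Hence $\mathbb E[|S|^4+|Q|^2\mid\iota]\le Cn^2$. When $\lambda>0$ we have $\|F\|^2\le nv_+^2/\lambda$, and in part 3 we have $|FS|^2=|M_n|^2\le n$. In all cases, therefore,

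$$\mathbb E[|\Psi(Z)|^2\mid\iota]\le n^C(1+|h|^2).$$

By data processing, a block sum has relative entropy at most $2kD_1$ with respect to the block sum formed from Gaussian data. The latter has a bounded density, as shown in the proof of Lemma A.2. So the density $f$ of a block sum satisfies $\int f\log^+f\le C$. Its conditional density is at most $f/\alpha$, and thus has entropy at least $-C$. Adding independent terms does not decrease entropy, so $\operatorname{Ent}(Z\mid\iota)\ge-C\log n$.

With (8), the conditional law of $\Psi(Z)$ has relative entropy at most $n^C(1+|h|^2)$ with respect to $\mathcal N(0,\operatorname{Cov}Y)$. Apply $\Pi$ and average over $\iota$. By (7) and (11), the contribution of $\Omega^c$ is at most $Ce^{-cn}n^C(1+|h|^2)\le C\varepsilon_n$. ∎

**Proof of Theorem 3.2.** From a state $\theta$, the two transitions are the images of $W_n$ and $\mathcal N(0,\Gamma)$ under the same bijection $w\mapsto\theta-\eta h-\eta w/\sqrt n$. The first bound follows from Theorem 3.1(1) and Lemma A.6. The second follows from Theorem 3.1(2) and the chain rule for relative entropy. ∎

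**Proof of Theorem 4.1.** We may assume $n\ge n_0$ and $T\le n$. Let $\mathcal E=\sum_{t<T}|h(\xi_t)|^2$. Lemma A.7 gives $\mathbb E\mathcal E\le C(1+L_0)$, and (5) gives

$$\sum_{t<T}\Lambda_n(\xi_t)\le D_2\,n^{-\delta/4}\,\mathcal E^{1+\delta/4}. \tag{9}$$

Since $\mathcal E^{1/2+\delta/8}\le1+\mathcal E$, part (1) follows from Theorem 3.2.

For part (2), we have $\Lambda_n\le C|h|^2$. We also have $D_{\rm H}^2(\mathcal N(0,\Gamma),g)\le C|h|^2$. This is trivial for $|h|>1$, and otherwise follows from $|\Gamma-I|\le C|h|$ and $\Gamma\succeq cI$. Thus $D_{\rm H}^2(W_n,g)\le C(1/n+|h|^2)$. Now apply Lemmas A.6 and A.7 to $\xi^\circ$. ∎

**Proof of Theorem 4.2.** Work under the law of the chain (4), and let $\mathbb E_t$ denote expectation given $\xi_{[t]}$. Put

$$a_t=\sqrt{r_{\xi_t}(g_t)}-1,\qquad a_t^\circ=\frac{\phi_{\xi_t}(g_t)}{2\sqrt n},$$

and let $H_t^2$ be the squared one-step Hellinger distance at $\xi_t$. All sums below are over $t<T$.

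At most $n\mathcal E/\log n$ steps have $|h(\xi_t)|^2>(\log n)/n$. At these steps, Theorem 3.1(1) and (15) give $\mathbb E_t(a_t-a_t^\circ)^2+m_{\xi_t}\le C\varepsilon_n(\xi_t)$. At all other steps Proposition 5.2 applies. Since $\mathcal E$ is bounded in mean, (9) gives

$$\sum\big\{\mathbb E_t(a_t-a_t^\circ)^2+m_{\xi_t}\big\}\le o(1)+\frac{C\mathcal E}{\log n}+Cn^{-\delta/4}\mathcal E^{1+\delta/4}\longrightarrow0 \tag{10}$$

in probability.

The $a_t^\circ$ are martingale differences with $\mathbb E_t(a_t^\circ)^4\le C/n^2$ and $\sum\mathbb E_t(a_t^\circ)^2\to\bar\sigma^2/4$. By the martingale CLT, $\sum a_t^\circ$ converges in law to $\mathcal N(0,\bar\sigma^2/4)$. The fourth-moment bound also gives $\sum(a_t^\circ)^2\to\bar\sigma^2/4$ and $\max|a_t^\circ|\to0$ in probability.

By (10), (15) and (E4), we have in probability

$$\sum H_t^2\to\bar\sigma^2/4,\qquad\sum(a_t-a_t^\circ)^2\to0,\qquad\sum(a_t+H_t^2/2-a_t^\circ)\to0 .$$

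Consequently,

$$\log\prod(1+a_t)^2=2\sum a_t-(1+o_{\mathbb P}(1))\sum a_t^2$$

converges in law to $\Upsilon\sim\mathcal N(-\bar\sigma^2/2,\bar\sigma^2)$. By (16), the total variation distance tends to $\mathbb E(1-e^\Upsilon)_+=2\Phi(\bar\sigma/2)-1$.

If $L$ is strongly convex, then $|\theta-\theta_*|$ is at most a constant multiple of $|h(\theta)|$. The number of steps outside any fixed neighborhood of $\theta_*$ is then bounded in probability. As $\sigma^2$ is bounded and continuous at $\theta_*$, we get $n^{-1}\sum\sigma^2(\xi_t)\to\tau\sigma^2(\theta_*)$ in probability. ∎

### A.2 Proof of Propositions

**Proof of Proposition 5.1.** Work under $\mathbb P(\cdot\mid\Omega_0)$, with $G$ from Lemma A.4. Averaging (14) shows that $\tilde W$ has the score (logarithmic gradient of the density)

$$-\frac{\tilde W-\mathbb E[G\mid\tilde W]}u+\mathbb E[e_2\mid\tilde W],\qquad\text{where }\ \mathbb E|e_2|^2\le C\varepsilon_n .$$

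By Lemma A.5 and convexity, the pair $(G,\tilde W)$ has relative entropy at most $C\varepsilon_n$ with respect to the Gaussian pair $(G,G+\sqrt u\,g)$, where $g$ is independent of $G$. In the Gaussian pair, given that the second component equals $w$, the first has mean $w-u\tilde\Gamma^{-1}w$ and covariance $\preceq uI$. The chain rule and the transport inequality in (E3) therefore give

$$\mathbb E\big|\mathbb E[G\mid\tilde W]-\tilde W+u\tilde\Gamma^{-1}\tilde W\big|^2\le C\varepsilon_n .$$

So the score differs from $-\tilde\Gamma^{-1}\tilde W$ by at most $C\varepsilon_n$ in mean square. Standardizing by $\tilde\Gamma$ changes only the constant. ∎

**Proof of Proposition 5.2.** Take any sequence of states, indexed by $n$, with $|h|^2\le(\log n)/n$. Then $\varepsilon_n\le C/n$ by (5), and $\Gamma\to I$. It suffices to prove the claim along a further subsequence. We may thus assume that $\operatorname{Cov}Y$, $\kappa$, $\mathcal A$ and $\phi_\theta$ converge, and we use $\kappa,\mathcal A,\phi$ also for the limits.

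*Step 1: the linear term.* Fix $t\in\mathbb R^p$, and let $f(x)=e^{it\cdot x}$ and $\tilde\psi=\Gamma^{-1/2}\psi$. Expand the exponential to third order on $\{|\tilde\psi|\le\sqrt n\}$ and to second order elsewhere. By (11),

$$\mathbb Ef(\tilde\psi/\sqrt n)=1-\frac{|t|^2}{2n}-\frac{i\,\mathbb E[(t\cdot\tilde\psi)^3;\,|\tilde\psi|\le\sqrt n]}{6n^{3/2}}+O(n^{-2}).$$

The truncated fourth moments are bounded, again by (11), and $\tilde\psi-X\to0$ in probability. So the truncated third moment tends to $\kappa(t,t,t)$. Taking the $n$-th power gives

$$\sqrt n\,\{\mathbb Ef(\Gamma^{-1/2}\mathcal PZ)-\mathbb Ef(g)\}\to-\tfrac i6\kappa(t,t,t)e^{-|t|^2/2}=\tfrac16\mathbb E[f(g)H_\kappa(g)].$$

*Step 2: the Studentization term.* On $\Omega_0$ we have $W_n=\mathcal PZ+\mathcal P\Xi(Z)$. By Lemma A.1, tightness of $Z$ and $h\to0$,

$$\sqrt n\,\mathcal P\Xi(Z)=\sqrt n(F-I)S+n\{F-I+\mathcal A(\Delta)\}h+\mathcal A(SS^T-nB)h=-\mathcal A(Q)S+o_{\mathbb P}(1).$$

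Restricted to $\Omega_0$, the left side is bounded in $L^2$ by Lemma A.3. By Lyapunov's CLT, $Z$ converges in law to a Gaussian pair $(g,Q_\infty)$. This pair satisfies $\mathbb E[Q_\infty\mid g]=\kappa[g]$, where $\kappa[x]_{ij}=\sum_l\kappa_{ijl}x_l$.

Put $w(x)=\mathcal A(\kappa[x])x$. By uniform integrability and Gaussian integration by parts, Studentization adds to the limit in Step 1 the amount

$$-\mathbb E[\nabla f(g)\cdot w(g)]=-\mathbb E\big[f(g)\{g\cdot w(g)-\operatorname{div}w(g)\}\big].$$

For each $V$, direct calculation gives

$$x\cdot w(x)=\tfrac12\kappa(x,x,x),\qquad\operatorname{div}w(x)=\sum_{i,j}\kappa_{iij}x_j\Big(\frac12+\frac{v_j}{v_i+v_j}\Big).$$

Thus $H_\kappa/6-x\cdot w+\operatorname{div}w=-H_\kappa/3-\nu\cdot x$, and this identity passes to the limit. Using (7), we conclude for both methods that

$$\sqrt n\,\Big\{\int f\,d\mu_0-\mathbb Ef(g)\Big\}\to\mathbb E[f(g)\phi(g)].$$

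*Step 3: compactness.* Let $r^\circ$ be the density of $\mu_0$ with respect to the law of $g$, and let $k_n=2\sqrt n(\sqrt{r^\circ}-1)$. By Proposition 5.1 and (E3),

$$\mathbb E|\nabla k_n(g)|^2=nD_{\rm FI}(\mu_0\|g)\le C,\qquad\mathbb Ek_n(g)^2=4nD_{\rm H}^2(\mu_0,g)\le C .$$

The Hermite components of $k_n$ of degree above $l$ thus have total squared norm at most $C/l$. Hence $(k_n)$ is relatively compact in Gaussian $L^2$. Since $\sqrt n(r^\circ-1)=k_n+k_n^2/(4\sqrt n)$, every limit point has the same Gaussian integrals against all $e^{it\cdot x}$ as $\phi$. Therefore $k_n\to\phi$ in $L^2$.

Finally, by (7) and $\delta>0$,

$$\mathbb E\big(\sqrt{r_\theta(g)}-\sqrt{r^\circ(g)}\big)^2+m_\theta=D_{\rm H}^2(\Gamma^{-1/2}W_n,\mu_0)\le2\mathbb P(\Omega_0^c)=o(1/n).\qquad∎$$

### A.3 Proof of Lemmas

**Lemma A.1 (Matrix root).** *We have $F^TF=(I+\Delta)^{-1}$, $F(0)=I$ and $DF(0)=-\mathcal A$. On $\{|\Delta|\le1/8\}$, the matrices $F$, $F^{-1}$ and the first two derivatives of $F$ are bounded by constants depending only on $p$. Consequently, if $I+\Delta\succeq I/4$, then*

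$$|F-I|\le C(|\Delta|\wedge1),\qquad|F-I+\mathcal A(\Delta)|\le C(|\Delta|^2\wedge|\Delta|).$$

*Proof.* Let $K=F^{-1}-I$, a smooth function of $\Delta$ with $K(0)=0$. By the definition of $F$, the matrix $VK$ is symmetric and $(I+K)(I+K)^T=I+\Delta$. This proves the first identity, and shows that

$$K=\mathcal A(\Delta-KK^T).$$

The map $\mathcal A$ does not increase the Frobenius norm, so $|K|\le|\Delta|+|K|^2$. For $|\Delta|\le1/8$ this excludes $|K|=1/4$, and by continuity $|K|<1/4$.

Differentiate the displayed equation along a unit direction. This gives $|K'|\le1+|K'|/2$ and $|K''|\le|K''|/2+2|K'|^2$, so $|K'|\le2$ and $|K''|\le16$. It also gives $DK(0)=\mathcal A$. The claims for $F=(I+K)^{-1}$ follow. The last two bounds follow from Taylor's formula when $|\Delta|\le1/8$, and from $\|F\|\le2$ otherwise. ∎

**Lemma A.2 (Minorization).** *Under (B.1), there are $k\ge p+2$ and $\alpha\in(0,1/2]$, depending only on $p$ and $\rho$, such that the law of $Y_1+\dots+Y_k$ dominates $\alpha$ times the law of $y_*+\zeta$, for some $y_*\in\mathbb H$.*

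*Proof.* For $p+2$ standard Gaussian observations, the sum and the centered scatter matrix are independent. The latter is Wishart with $p+1$ degrees of freedom, so its density on the positive cone is proportional to $e^{-\operatorname{tr}(\cdot)/2}$. A shear preserves volume. Hence for Gaussian data, $Y_1+\dots+Y_{p+2}$ has a bounded density on $\mathbb H$, and so does every longer sum.

The laws of $X$ and $g$ have a common part of mass at least $\rho$. Take its $(p+2)$-fold product, push it forward by the sum of the $Y_i$, and restrict to a large ball. It follows that the law of $Y_1+\dots+Y_{p+2}$ dominates $cf$, where $f\le C$ is a probability density supported in a ball of radius $C$. In particular, the covariance of $f$ lies between $cI$ and $CI$.

Write $|\hat f(t)|=\int\cos(t\cdot y-\vartheta)f(y)\,dy$ for a suitable phase $\vartheta$. The points of the ball at which $t\cdot y-\vartheta$ is within $\epsilon(|t|\wedge1)$ of $2\pi\mathbb Z$ form a union of slabs of total volume at most $C\epsilon$. For a small fixed $\epsilon$ they carry mass at most $1/2$. Hence

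$$|\hat f(t)|\le1-c(|t|^2\wedge1).$$

Consider the characteristic function of the standardized $l$-fold convolution of $f$. As $f$ has bounded support, it converges to $e^{-|t|^2/2}$ on compact sets, uniformly in $f$. It is at most $e^{-c|t|^2}$ in modulus for $|t|\le\sqrt l$. By Plancherel's theorem, the integral of its modulus over $|t|>\sqrt l$ is at most $Cl^{d/2}(1-c)^{l-2}$.

By Fourier inversion, the standardized density converges to the normal density, uniformly in the argument and in $f$. So for some $l=l(p,\rho)$ we have $f^{*l}\ge c$ on the unit ball about its mean $y_*$. Take $k=l(p+2)$. ∎

**Lemma A.3 (Remainder).** *Let $\omega(x)=x^2\wedge(x^4/n)$. Then*

$$(1+|h|^2)/n+\mathbb E\,\omega(|\psi|)\le C\varepsilon_n, \tag{11}$$

$$\mathbb E\big[|\Xi(Z)|^2;\ I+\Delta(Z)\succeq I/4\big]\le C\varepsilon_n . \tag{12}$$

*In the cases of Theorem 3.1(2) and (3), the bound (12) holds without the restriction on $\Delta(Z)$.*

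*Proof.* We have $\Lambda_n=\mathbb E\omega(|h||X|^2)$ and $\omega(x+y)\le16\{\omega(x)+\omega(y)\}$. By the Paley–Zygmund inequality $\mathbb P(|X|^2\ge1/2)\ge c$, so $\omega(|h|)\le C\Lambda_n$. Also $|h|^2/n\le1/n+\omega(|h|)$ and $|\psi|\le|X|+|h||X|^2+\sqrt p\,|h|$. These facts give (11).

For the oracle statistic $\Xi=0$. In the other cases, on the event in (12), Lemma A.1 bounds $|\Xi(Z)|^2$ by a constant times

$$(|\Delta|^2\wedge1)|S|^2+n|h|^2(|\Delta|^4\wedge|\Delta|^2)+(1+|S|^4)/n . \tag{13}$$

We bound the unrestricted mean of (13). Note that $\mathbb E|S|^4\le C$, and that $|\Delta|\le|Q|/\sqrt n+x$ with $x=(|S|^2+C)/n$. The terms arising from $x$ are at most $x|S|^2+n|h|^2x^2$, which has mean at most $C(1+|h|^2)/n$.

For the terms arising from $Q$, write $Q=Q'+Q''$. These are the centered normalized sums of $X_iX_i^T1\{|X_i|^2\le n\}$ and $X_iX_i^T1\{|X_i|^2>n\}$, respectively. Expanding the sums gives

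$$\mathbb E|Q'|^2|S|^2\le C+\tfrac Cn\mathbb E[|X|^6;|X|^2\le n]\le C,$$

$$\mathbb E|Q'|^4\le C+\tfrac Cn\mathbb E[|X|^8;|X|^2\le n],\qquad\mathbb E|Q''|^2\le\mathbb E[|X|^4;|X|^2>n].$$

If no $|X_i|^2$ exceeds $n$, then $|Q''|\le C/\sqrt n$. Hence $(|Q''|^2/n)\wedge1\le C/n^2+\sum_i1\{|X_i|^2>n\}$. Moreover,

$$\mathbb E[|S|^2;|X_1|^2>n]\le p\,\mathbb P(|X|^2>n)+\tfrac1n\mathbb E[|X|^2;|X|^2>n]\le C/n^2 .$$

So $Q$ contributes at most $C/n$ to the mean of the first term of (13). Its contribution to the second is at most

$$C|h|^2\Big(\frac{\mathbb E|Q'|^4}n+\mathbb E|Q''|^2\Big)\le\frac{C|h|^2}n+C\,\mathbb E\Big[|h|^2|X|^4\Big(1\wedge\frac{|X|^4}{n^2}\Big)\Big].$$

The last expectation is at most $C/n$ if $|h|^2\le1/n$, and at most $\Lambda_n$ otherwise. With (11), this proves (12).

It remains to treat the event $I+\Delta\not\succeq I/4$. Let $X_i'=(X_{2i}-X_{2i-1})/\sqrt2$. Then $I+\Delta\succeq n^{-1}\sum_{i\le n/2}X_i'X_i'^T$. By (B.2), truncating $X_i'$ at a large constant leaves a second-moment matrix $\succeq3I/4$. Hoeffding's inequality, applied entrywise, shows that the event has probability at most $Ce^{-cn}$.

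On this event $|\Delta|\ge3/4$, so $|\Xi(Z)|^2$ is at most a constant times (13), plus $C|F(S+\sqrt nh)|^2$. The extra term is at most $Cn(|S|^2+n|h|^2)$ when $\lambda>0$, and at most $Cn$ for $M_n$. By the Cauchy–Schwarz inequality, it contributes at most $C(1+|h|^2)/n$. ∎

**Lemma A.4 (Coupling).** *Let $A$ be $\Omega$ or $\Omega_0$. Under $\mathbb P(\cdot\mid A)$, on an extended probability space, there is $G\sim\mathcal N(0,\tilde\Gamma-uI)$, conditionally independent of $U$ given $\mathcal G$, with $\mathbb E|\Pi R-G|^2\le C\varepsilon_n$.*

*Proof.* We first show that, unconditionally,

$$\mathcal W_2^2\big(\Pi R,\mathcal N(0,\tilde\Gamma-uI)\big)\le C\varepsilon_n .$$

The leftover terms have second moment at most $C/n$. Coupling them with an independent Gaussian vector of the same covariance costs at most $C/n$.

The vectors $x_j=\Pi R_j$ are i.i.d. and centered, with covariance between $cI$ and $CI$. Each is a sum of $2k$ copies of $\Pi Y$, minus a bounded vector. So (11) gives $\beta:=\mathbb E\omega(|x_1|)\le C\varepsilon_n$. If $\beta$ exceeds a small constant, the claim is trivial.

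Otherwise, let $x_j'$ be the centered version of $x_j1\{|x_j|^2\le n\}$. Then

$$\mathbb E|x_1-x_1'|^2\le\beta,\qquad\mathbb E|x_1'|^4\le16n\beta,$$

and $\operatorname{Cov}x_1-\operatorname{Cov}x_1'$ is positive semidefinite with trace at most $2\beta$. In particular $\operatorname{Cov}x_1'\succeq cI$. Replace $x_j$ by $x_j'$, apply (E1) after standardizing, and restore the covariance by adding an independent Gaussian vector. Each step costs at most $C\beta$ in $\mathcal W_2^2$, which proves the claim.

Now condition an optimal coupling on $A$. Its cost at most doubles. The conditioned Gaussian marginal has relative entropy at most $-\log\mathbb P(A)\le C/n$ with respect to the original one. By (E3), the two are within $C/n$ in $\mathcal W_2^2$. The triangle inequality gives the required coupling of the conditional law of $\Pi R$ with $G$. Realize it by drawing $G$ from $\Pi R$ and independent randomness. ∎

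**Lemma A.5 (Conditional score).** *In the setting of Lemma A.4, there is a random vector $e_2$ with $\mathbb E[|e_2|^2;\Omega_0]\le C\varepsilon_n$ and the following property. On $\Omega_0$, for every smooth compactly supported vector field $f$ on $\mathbb R^p$,*

$$\mathbb E[\operatorname{div}f(\tilde W)\mid\mathcal G,G]=\mathbb E\Big[f(\tilde W)\cdot\Big(\frac{\tilde W-G}u-e_2\Big)\ \Big|\ \mathcal G,G\Big]. \tag{14}$$

*Consequently, on $\Omega_0$ the conditional law of $\tilde W$ has relative entropy at most $\frac u2\mathbb E[|e_2|^2\mid\mathcal G,G]$ with respect to $\mathcal N(G,uI)$.*

*Proof.* Given $\mathcal G$, on $\Omega$, the vector $U$ has a compactly supported $C^1$ density $f_N$. Its coordinates are i.i.d. with variance $u_N=uN/(\alpha n')\ge c$, and $\mathbb E(u_N-u)^2\le C/n$. By (E2), the vector $e_0=\nabla\log f_N(U)+U/u$ satisfies $\mathbb E[|e_0|^2;\Omega]\le C/n$.

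Let $|y|\le\sqrt n/10$, so that $|\Delta(y)|\le C(1+|y|)/\sqrt n$. The factorization of $\Psi$ and Lemma A.1 give

$$D\Psi=\begin{pmatrix}F&J_2\\0&I\end{pmatrix}\begin{pmatrix}I&0\\J_1&I\end{pmatrix},\qquad\|J_1\|\le\frac{C|s|}{\sqrt n},\qquad\|J_2\|\le C\Big(\frac{|s|}{\sqrt n}+|h||\Delta|\Big).$$

Let $J$ be the inverse transpose of $D\Psi(Z)$. Inverting the two triangular factors and using (6), we get on $\Omega_0$

$$\|J-I\|\le\frac{C(1+|h|)(1+|Z|)}{\sqrt n},\qquad\|J\|\le C(1+|h|),\qquad|\nabla\log\det D\Psi(Z)|\le\frac C{\sqrt n}.$$

For the oracle statistic these bounds are trivial.

On $\Omega_0$, the conditional density of $\Psi(Z)$ is $C^1$ and compactly supported. Its score at $\Psi(Z)$ is

$$J\{\nabla\log f_N(U)-\nabla\log\det D\Psi(Z)\}=-\frac{\Psi(Z)-R}u+e_1,$$

where

$$e_1=Je_0-\frac{(J-I)U}u-J\,\nabla\log\det D\Psi(Z)+\frac{\Xi(Z)}u .$$

Since $\mathbb E[|U|^4\mid\mathcal G]\le C$ and $\mathbb E|R|^2\le C$, we have $\mathbb E(1+|Z|^2)|U|^2\le C$. With Lemma A.3, this gives $\mathbb E[|e_1|^2;\Omega_0]\le C\varepsilon_n$.

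Now integrate by parts against the field $y\mapsto\Pi^Tf(\Pi y)$, whose divergence is $(\operatorname{div}f)(\Pi y)$. This gives (14) with $e_2=\Pi e_1+(\Pi R-G)/u$, and Lemma A.4 bounds the second summand. By (14), the conditional relative Fisher information is at most $\mathbb E[|e_2|^2\mid\mathcal G,G]$. The last assertion follows from (E3). ∎

**Lemma A.6 (From steps to paths).** *Let $\theta_t$ and $\xi_t$ be Markov chains on $\mathbb R^p$ with the same starting point. Let $H_t^2$ be the squared Hellinger distance between their transition laws from the state $\xi_t$. Then*

$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})\le14\,\mathbb E\Big(\sum_{t<T}H_t^2\Big)^{1/2}.$$

*Proof.* Decompose the first transition law with respect to the second. Let $(1+a_t)^2$, with $a_t\ge-1$, be the density evaluated at $(\xi_t,\xi_{t+1})$. Let $m_{\xi_t}$ be the singular mass, and let $\mathbb E_t$ denote expectation given $\xi_{[t]}$. Then

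$$\mathbb E_ta_t=-H_t^2/2,\qquad\mathbb E_ta_t^2=H_t^2-m_{\xi_t}. \tag{15}$$

Put $\varrho_t=\prod_{j<t}(1+a_j)$. The absolutely continuous part of the first path law has density $\varrho_T^2$ with respect to the second, so

$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})=\mathbb E(1-\varrho_T^2)_+ . \tag{16}$$

Let $T'$ be the first time that $\varrho_t\ge2$, or $T$ if that is earlier. Then $(1-\varrho_T^2)_+\le2(|\varrho_{T'}-1|\wedge1)$.

By (15), $\varrho_{T'}-1=\sum_{t<T'}\varrho_ta_t$ is the sum of two terms. One is a martingale with predictable quadratic variation at most $4\sum H_t^2$. The other is a drift of modulus at most $\sum H_t^2$. Apply (E4) to the martingale and $x\wedge1\le\sqrt x$ to the drift. ∎

**Lemma A.7 (Descent).** *Under (B.2)–(B.4), for $n\ge n_0$,*

$$\mathbb E\sum_{t<T}|h(\xi_t)|^2\le C(L_0+T/n).$$

*The same bound holds for $\xi^\circ$.*

*Proof.* Write the step as $-\eta(h+w)$, with $w=\Gamma^{1/2}g_t/\sqrt n$ and with $h,V,\Gamma$ evaluated at $\xi_t$. Since $\nabla L=Vh$ and $\eta\gamma\le1$,

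$$L(\xi_{t+1})-L(\xi_t)\le-\eta h^TV(h+w)+\frac\eta2(h+w)^TV(h+w)=-\frac\eta2h^TVh+\frac\eta2w^TVw .$$

We have $\operatorname{tr}\Gamma\le C(1+|h|^2)$. For $n\ge n_0$, the conditional mean of the right side is therefore at most $-\eta v_-|h|^2/4+C\eta/n$. Sum over $t$ and use $L\ge\inf L$. For $\xi^\circ$, replace $\Gamma$ by $I$. ∎
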